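# Sign Flips At Every Depth: Learning Rate Rewinding Versus Iterative Magnitude Pruning In Tree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gadhikar & Burkholz (2024) proposed that Learning Rate Rewinding (LRR) beats Iterative Magnitude Pruning (IMP) because it inherits sign flips that only an overparameterized network can perform. Their theory covers one neuron. We prove this mechanism at every depth $L$ for batch-normalized tree networks of sufficiently large fan-in, with a smooth activation $\phi$ such as GELU, SiLU or softplus, under population gradient flow on all layers. The student contains the wiring of a sparse teacher, may have surplus inputs and neurons, and passes on each hidden preactivation $g$ through both $\phi(g)$ and $\phi(-g)$. From random signs and nondegenerate, approximately balanced magnitudes, it converges to the teacher exponentially fast with high probability. LRR then returns the teacher's wiring at zero loss, with about a quarter of the surviving weights above the first layer flipped. Rewound to initialization, the same mask flips none of these weights, and its correlation with the teacher stalls at $\Theta((1+\nu)^{-L})$, where $\nu>0$ is an explicit constant of the activation.

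## 1 Introduction

IMP (Frankle & Carbin, 2019) and LRR (Renda et al., 2020) both alternate between training and removing small weights. After each pruning step, IMP resets the remaining weights, whereas LRR keeps them. LRR usually produces the better sparse network.

Gadhikar & Burkholz (2024) trace this difference to parameter signs. In their account, overparameterized training corrects signs that a sparse network cannot correct, and rewinding throws the corrections away. Their experiments support this in deep networks. Their theory treats a single hidden neuron, for which LRR succeeds on two of the four initial sign patterns and IMP on one.

Depth raises three questions that a single neuron cannot answer. First, can overparameterized training correct *all* signs of a deep network? For one neuron it already fails half of the time. Second, what does a deep sparse network learn when some of its signs are wrong? Third, could another mask, pruning schedule or parameterization make up for the wrong signs?

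We answer these questions for tree networks, in which neurons of the same layer have disjoint receptive fields. All results assume batch normalization, a smooth activation, independent inputs, population gradient flow, weight magnitudes bounded above and below, and a fan-in $K$ that is large given the depth. The initialization needs no knowledge of the teacher's weights or signs.

**Contributions.** In this setting we prove the following.

- We determine the outcome of sparse training for every sign pattern above the first layer, on a class of masks that includes all masks IMP produces. An explicit recursion gives the final correlation with the teacher, up to an error that vanishes as $K$ grows (Theorem 2.1).
- A student that uses both $\phi(g)$ and $\phi(-g)$ recovers the teacher exactly, with all layers trained simultaneously. This holds for every sign pattern above the first layer (Theorem 2.2).
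- From random signs, LRR reaches zero loss with the teacher's number of weights. The correlation attained by IMP is exponentially small in the depth (Theorem 2.3).
- Winning tickets appear sharply at $5K/4$ weights per neuron. With at most one weight per edge, neither surplus neurons nor a bounded weight-wise reparameterization avoids the exponential decay (Theorem 2.4).

### 1.1 Related Work

**Signs in sparse training.** Zhou et al. (2019) observed the importance of signs for lottery tickets. Gadhikar & Burkholz (2024), Gadhikar et al. (2025) and Nittala et al. (2026) show experimentally that dense phases settle them. The closest theory on repairing signs treats one hidden neuron. Gadhikar et al. (2025) resolve a further sign pattern by a reparameterization and prove that reparameterizations cannot resolve all patterns. Adnan et al. (2026) add batch normalization to that model. Sakai & Ichikawa (2026) explain the rarity of sign flips by a stopping time analysis.

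**Reflected neurons.** Du et al. (2018) study one weight-normalized filter on non-overlapping patches. They find a spurious minimum at the negated teacher filter, which attracts gradient descent with constant probability. Our obstruction is a deep version of that minimum, and we follow their use of invariant regions. Martinelli et al. (2024) study the symmetries of activations that are a sum of a linear and an even function. Zimmermann et al. (2026) remove spurious minima of shallow networks with planar features by a skip connection. Using both $\phi(g)$ and $\phi(-g)$ is the concatenated activation of Shang et al. (2016).

**Training dynamics of deep networks.** Guarantees for deep hierarchical targets typically use layer-wise training (Dandi et al., 2025; Daniely, 2026; Ren et al., 2026) or a modified algorithm (Allen-Zhu & Li, 2023). These works give sample bounds, which we do not. Dandi et al. also exploit the independence and approximate Gaussianity of features in a tree. Nguyen & Pham (2023) treat joint training at infinite width under convergence assumptions. We are not aware of an earlier proof of exact recovery by joint gradient flow, from an uninformative start, for a nonlinear network of arbitrary depth.

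Our proofs borrow correlation maps from Daniely et al. (2016), finite-time comparison with a limiting flow from mean-field theory (Mei et al., 2018), and a local argument in the spirit of Hanke et al. (1995).

## 2 Theoretical Insights for a Deep Tree Network

**Intuition behind LRR versus IMP.** Write the activation as $\phi(z)=(z+\chi(z))/2$ with $\chi$ even. While a neuron is nearly uncorrelated with its teacher $g^*$, its gradient is governed by the linear part. If its outgoing weight has the wrong sign, it therefore moves towards $-g^*$ and passes on $-\phi(-g^*)=(g^*-\chi(g^*))/2$. The linear part is right and the even part is wrong. This state is stable, and every further layer amplifies the error.

With separate weights on $\phi(g)$ and $\phi(-g)$, the two parts have separate coefficients. The even coefficient can cross zero while the linear one stays positive. Afterwards one of the two weights decays to zero. LRR prunes it at no cost, whereas IMP prunes it and restores the wrong sign.

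**Problem set-up.** Fix $L\ge2$ and $B\ge2$. The architecture is a rooted tree with inputs in layer $0$, neurons in layers $1,\dots,L$, and output $o$ in layer $L$. Neurons other than $o$ are *hidden*, and $\ell(u)$ is the layer of node $u$. Each neuron $v$ has a set $\mathrm{ch}(v)$ of between $K$ and $BK$ children in the layer below. Weights are indexed by the child they leave.

The inputs $x_u$ are independent copies of a variable with mean $0$, variance $1$, finite moments and full support, for instance a Gaussian. Let $\mathrm{BN}(Y)=(Y-\mathbb EY)/\sqrt{\operatorname{Var}Y}$.

The teacher occupies an unknown subtree that contains $o$ and in which every neuron has exactly $K$ children. Its nodes are called *relevant*, and $w_u^*=0$ for the other nodes. For a relevant neuron $v$,
$$
g_v^*=\mathrm{BN}\Big(\sum_{u\in\mathrm{ch}(v)}w_u^*x_u\Big)\ \text{ in layer }1,\qquad g_v^*=\mathrm{BN}\Big(\sum_{u\in\mathrm{ch}(v)}w_u^*\phi(g_u^*)\Big)\ \text{ above it}.
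$$
The student uses the whole tree. In layer $1$ it computes $g_v=\mathrm{BN}(\sum_u w_ux_u)$, and above it
$$
g_v=\mathrm{BN}\Big(\sum_{u\in\mathrm{ch}(v)}w_u^+\phi(g_u)+w_u^-\phi(-g_u)\Big).
$$
We call $w_u^+$ and $w_u^-$ *twins*. If at most one twin remains on every edge, the student is an ordinary network, up to negating the incoming weights of some neurons.

Every unpruned weight $w$ that leaves a node $u$ follows
$$
\dot w=-K^{L-\ell(u)}\frac{\partial\mathcal L}{\partial w},\qquad \mathcal L=\tfrac12\mathbb E(g_o-g_o^*)^2. \tag{1}
$$
Thus $1-\mathcal L$ is the correlation of student and teacher. The rates in (1) express balancedness. By scale invariance, (1) is plain gradient flow for the weights $K^{-(L-\ell(u))/2}w$. In that scaling, (A2) below makes the incoming and outgoing norms of every hidden neuron agree up to constants.

Let $G,G'$ be standard normal variables with correlation $\rho$. We assume throughout:

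- **(A1)** $\phi(z)=(z+\chi(z))/2$, where $\chi$ is even, nonconstant and real analytic, each of its derivatives is bounded, and $\gamma:=\mathbb E\chi'(G)^2<1$.
- **(A2)** All relevant teacher weights and all initial student weights have magnitude in $[1/B,B]$. The initial magnitudes of twins differ by at least $1/B$.
- **(A3)** Every relevant neuron $v$ in layer $1$ starts unaligned: $|\sum_{u\in\mathrm{ch}(v)}w_u(0)w_u^*|\le K^{3/4}$.

Assumption (A1) holds for softplus of any sharpness, where $|\chi'|<1$, for SiLU, where $|\chi'(z)|<|z|$ for $z\neq0$, and for GELU, where $\gamma=\frac13+\frac{8}{3\sqrt3\pi}$. It excludes ReLU itself.

By *random signs* we mean that the initial magnitudes are fixed as in (A2) and the signs are independent and uniform. Then (A3) holds with high probability. Finally, put
$$
e(\rho)=\operatorname{Cov}(\chi(G),\chi(G')),\qquad \nu=e(1)>0.
$$
For GELU, $\nu\approx0.38$. Unless stated otherwise, constants may depend on $L$, $B$, $\phi$ and the input law. They never depend on $K$, the tree, the weights or the mask.

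**LRR.** A schedule consists of budgets $k_1\ge\dots\ge k_J\ge K$. In round $j$ we train, and then every neuron keeps its $k_j$ incoming weights of largest magnitude, or all of them if it has fewer. We prune per neuron because normalization makes the scale of each neuron arbitrary. Training continues from the pruned weights, and after step $J$ it runs indefinitely.

**IMP.** The procedure is the same, but after each pruning step the surviving weights return to their values at time $0$.

### 2.1 Training dynamics for a fixed mask

A node is *connected* if the mask leaves a path from it to $o$. It is *active* if it is relevant and connected. A mask is *admissible* if

- every connected neuron keeps at least $K$ incoming weights,
- every active neuron in layer $1$ keeps its $K$ relevant inputs, and
- every other active neuron has at least $K/2$ active children.

The masked initialization gives every active neuron an *orientation*. Set $\sigma_o=+$. For an active hidden neuron $u$ with parent $v$, let $\sigma_u\in\{+,-\}$ be the index that maximizes $\sigma_vw_u^*w_u^{\pm}(0)$, where pruned weights count as $0$.

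We call $u$ *paired* if it keeps both twins. If it keeps a single weight $w$, we call it *aligned* when $\sigma_vw_u^*w(0)>0$ and *reflected* otherwise. Define
$$
\kappa_u(r)=\sqrt{\frac{r^2+e(r)^2/\nu}{1+\nu}}\ \text{ (paired)},\qquad \frac{r+e(r)}{1+\nu}\ \text{ (aligned)},\qquad \frac{r-e(r)}{1+\nu}\ \text{ (reflected)}.
$$
Set $r_v=1$ in layer $1$. For active neurons above it, set
$$
r_v^2=\sum_{u\in\mathrm{ch}(v)\text{ active}}\pi_u\,\kappa_u(r_u)^2,\qquad \pi_u=\frac{(w_u^*)^2}{\sum_{u'\in\mathrm{ch}(v)}(w_{u'}^*)^2}. \tag{2}
$$

**Theorem 2.1.** *Assume (A1)–(A3). For every $\varepsilon>0$ there are $T$ and $K_0$ such that, for $K\ge K_0$ and every admissible mask, the flow (1) from the masked initialization has the following properties.*

*(a) The outgoing weight of an aligned or reflected neuron never changes its sign.*

*(b) The correlation $1-\mathcal L(t)$ is at most $r_o+\varepsilon$ for all $t\ge0$ and at least $r_o-\varepsilon$ for all $t\ge T$.*

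On a mask without pairs, $r_o$ depends on the initialization only through its signs. Theorem 2.1 is thus a deep counterpart of the four-quadrant picture of Gadhikar & Burkholz (2024).

The proof is given in Appendices A.1 and A.2. Its main observation is that, in the Gaussian limit, every subtree moves along one fixed trajectory. The rest of the network only controls the speed, which may be negative.

### 2.2 Learning an overparameterized tree

Before pruning, every relevant hidden neuron is paired, so (2) gives $r_o=1$. In this case the approximation error can be removed completely.

**Theorem 2.2.** *Assume (A1)–(A3). There are $c,C,K_0>0$ such that, for $K\ge K_0$, the unpruned student satisfies $\mathcal L(t)\le Ce^{-ct}$. For every relevant neuron $v$ there is $c_v>0$ such that, for all $u\in\mathrm{ch}(v)$,*
$$
w_u^{\sigma_u}(t)\to\sigma_vc_vw_u^*,\qquad w_u^{-\sigma_u}(t)\to0.
$$
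*For inputs this reads $w_u(t)\to\sigma_vc_vw_u^*$. For irrelevant neurons $u$, both twins tend to $0$.*

**Insight:** Call a relevant hidden neuron $u$ *doubly wrong* if $\sigma_vw_u^*w_u^+(0)$ and $\sigma_vw_u^*w_u^-(0)$ are both negative. Overparameterized training flips one of its twins and sends the other to zero. If either twin is removed beforehand, $u$ is reflected and the remaining sign is frozen.

### 2.3 Comparing LRR and IMP

Random signs make about a quarter of the relevant hidden neurons doubly wrong. This leads to our main result.

**Theorem 2.3.** *Assume (A1), (A2) and random signs. Fix $J\ge1$ and $1\le\beta<5/4$. There are $T,K_0,c>0$, and a constant $C_0$ that depends only on $B,\beta,\phi$, such that the following holds for $K\ge K_0$ with probability at least $1-e^{-c\sqrt K}$. Consider any schedule with $J$ pruning steps in which every round trains for time at least $T$.*

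*(a) The loss of LRR converges to $0$. If $k_J=K$, its connected part consists of exactly the teacher's edges, with one weight each. At every relevant neuron above layer $1$, the number of surviving incoming weights whose final sign differs from their initial sign is then within $K^{3/4}$ of $K/4$.*

*(b) If $k_J\le\beta K$, then at all times of its final training run IMP satisfies*
$$
1-\mathcal L\le C_0(1+\nu)^{-L/2}.
$$

*(c) If $J=1$ and $k_1=K$, both methods find the same mask. After rewinding, IMP flips no surviving weight above layer $1$, and its correlation converges to a value between $C_0^{-1}(1+\nu)^{-L}$ and $C_0(1+\nu)^{-L}$.*

Part (c) separates mask learning from parameter optimization. The mask is correct and shared by both methods, so the entire gap comes from rewinding the weights.

### 2.4 Other masks and other parameterizations

A mask has *budget $\beta$* if every connected neuron keeps between $K$ and $\beta K$ incoming weights. It is a *winning ticket* if training from the masked initialization drives the loss to $0$.

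**Theorem 2.4.** *Assume (A1), (A2) and random signs, and fix $\beta\ge1$. For $K\ge K_0$, the following holds with probability at least $1-e^{-c\sqrt K}$.*

*(a) A winning ticket of budget $\beta$ exists if $\beta>5/4$, and none exists if $\beta<5/4$.*

*(b) Take any admissible mask with at most one weight per edge. Multiply the right side of (1) by a $B$-Lipschitz function $m(w)\in[1/B,B]$, which may differ between weights. Training from the masked initialization then satisfies $1-\mathcal L(t)\le C_0(1+\nu)^{-L}$ for all $t$, where $C_0$ depends only on $B$ and $\phi$.*

The extra weights in (a) are needed only above layer $1$. With $m=1$, part (b) covers the ordinary network on the whole tree. Surplus inputs, which help a single neuron, therefore do not suffice at depth, and neither do surplus subtrees. Multipliers $m$ describe weight-wise reparameterizations. For example, Gadhikar et al. (2025) obtain $m(w)=\sqrt{w^2+\mathrm{const}}$, which (b) covers once it is capped at any fixed level.

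## 3 Conclusions

In normalized tree networks of large fan-in, the sign mechanism proposed for LRR holds at every depth. One spare weight per hidden neuron lets gradient flow correct all signs and recover the teacher. That weight is needed during training and is zero at the end. Removing it and rewinding leaves a correlation that is exponentially small in the depth.

The scope of these results is limited in several ways. The threshold $K_0$ is not explicit and may grow very quickly with $L$. We give no sample bounds and no experiments. We do not treat ReLU itself, unbounded initializations or overlapping receptive fields. Our IMP rewinds to time $0$, and we claim no separation for late rewinding. Extending Theorem 2.2 to neurons with several parents is the main open step, since different parents can then favor different orientations.

## A Appendix

Throughout, $v$ is the parent of $u$, and sums over $u$ run over $\mathrm{ch}(v)$. Positive constants $c,C$ may change between lines and may depend on the parameters of the lemma in which they occur. A disconnected neuron affects nothing and receives no gradient. For bookkeeping, we give it its unmasked initial weights.

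### A.1 Proofs: The Gradient at Large Fan-In

**The activation.** Since $\chi$ is even, its Hermite expansion gives $e(\rho)=\sum_{j\ge2\text{ even}}c_j^2\rho^j$. Moreover, $e'(\rho)=\mathbb E\chi'(G)\chi'(G')$, and $e''$ is bounded on $[-1,1]$. Hence $0<\nu\le\gamma/2<1/2$, and
$$
0<e(\rho)\le\nu\rho^2,\qquad 0<e'(\rho)\le\gamma\rho\qquad(0<\rho\le1). \tag{3}
$$
Put $k(\rho)=(\rho,e(\rho))$ and $M=\operatorname{diag}(1,\nu)$.

**Coordinates.** Let $s_u=\operatorname{sign}w_u^*$, with $s_u=1$ if $u$ is irrelevant. Let $\sigma_u=+$ for inactive neurons. From now on, $g_v$ denotes $\sigma_v$ times the original preactivation. This leaves the output unchanged. Define $\theta_u=(p_u,q_u)$ by
$$
p_u=s_u\sigma_v\frac{w_u^{\sigma_u}-w_u^{-\sigma_u}}{\sqrt2},\qquad q_u=s_u\sigma_v\frac{w_u^{\sigma_u}+w_u^{-\sigma_u}}{\sqrt2}
$$
for hidden neurons, and by $\theta_u=(s_u\sigma_vw_u,0)$ for inputs. This change of coordinates is an isometry. By (A2) and the choice of $\sigma_u$, every active hidden neuron has $p_u(0)\ge1/(\sqrt2B)$.

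The mask confines $\theta_u$ to a subspace $U_u$, with orthogonal projection $P_u$. This subspace is $\mathbb R^2$ for two twins, $\mathbb R(1,\pm1)$ for one twin, $\mathbb R(1,0)$ for an unpruned input, and $\{0\}$ for a removed edge. Aligned neurons have $U_u=\mathbb R(1,1)$, and reflected neurons have $U_u=\mathbb R(1,-1)$.

For relevant $v$, let $b_u$ be proportional to $|w_u^*|$, scaled so that $K^{-1}\sum b_u^2$ equals $1$ if $\ell(v)=1$ and $1/(1+\nu)$ otherwise. Thus $b_u\in[c,C]$ for relevant nodes. Set $b_u=0$ for irrelevant nodes.

Put $\psi_u(z)=p_uz+q_u\chi(z)$ and $\psi_u^*(z)=b_u(z+\chi(z))$. For inputs, put instead $\psi_u^*(z)=b_uz$ and $g_u=g_u^*=x_u$. Then
$$
H_u=s_u\big(\psi_u(g_u)-\mathbb E\psi_u(g_u)\big),\qquad Z_v=K^{-1/2}\sum H_u,\qquad N_v=\|Z_v\|_2,\qquad g_v=Z_v/N_v.
$$
The same formulas with stars describe the teacher. For irrelevant neurons we set $g_v^*=0$ and $N_v^*=1$. The pairs $(H_u,H_u^*)$ of different children are independent.

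**The Gaussian model.** Let $\rho_u=1$ for inputs, and define
$$
V_v=\frac1K\sum\theta_u^\top M\theta_u,\qquad \rho_v=\frac1{K\sqrt{V_v}}\sum b_u\langle\theta_u,k(\rho_u)\rangle,\qquad \lambda_v=\frac{\rho_v}{\sqrt{V_v}},
$$
$$
D_u=p_u+q_ue'(\rho_u),\qquad A_o=\frac1{\sqrt{V_o}},\qquad A_u=\frac{A_vb_uD_u}{\sqrt{V_u}}\quad(u\text{ hidden}),
$$
$$
F_u=A_vP_u\big(b_uk(\rho_u)-\lambda_vM\theta_u\big). \tag{4}
$$
Cauchy–Schwarz gives $|\rho_v|\le1$. The chain rule gives $F_u=K^{L-\ell(u)}P_u\nabla_{\theta_u}\rho_o$.

Both $\mathcal L$ and $\rho_o$ are invariant under positive rescaling of the incoming weights of a neuron. Hence $\sum_u|\theta_u|^2$ is conserved at every neuron, both by (1) and by $\dot\theta=F$. Along either flow we therefore have $V_v\in[c,C]$ and $|\lambda_v|\le C$.

Let $\Omega(R)$ be the set where $|\theta_u|\le R$ for all $u$ and $K^{-1}\sum|\theta_u|^2\ge1/R$ at every neuron. On $\Omega(R)$, the quantities above are built from boundedly many averages, products and Lipschitz functions of bounded quantities. Thus $F$ is Lipschitz there for the norm $\max_u|\theta_u|$, with a constant independent of $K$.

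**Lemma A.1.** *Let $\theta\in\Omega(R)$ and $K\ge K_0(R)$. Put $\Pi_o=1$ and $\Pi_u=|\theta_u|\Pi_v$. Then $|1-\mathcal L-\rho_o|\le CK^{-1/2}$, and the velocity of (1) satisfies*
$$
|\dot\theta_u-F_u|\le CK^{-1/2}(b_u+|\theta_u|)\,\Pi_v. \tag{5}
$$

*Proof.* Write $\eta=K^{-1/2}$.

**Forward pass.** We show by upward induction that each moment of $g_v$ and $g_v^*$ is bounded, that
$$
N_v^2=V_v+O(\eta),\qquad N_v^*=1+O(\eta),\qquad \mathbb Eg_vg_v^*=\rho_v+O(\eta),
$$
and that every fixed $\Psi$ with polynomially bounded derivatives up to order three satisfies
$$
\mathbb E\Psi(g_v,g_v^*)=\mathbb E\Psi(G,G')+O(\eta). \tag{6}
$$
Here $G,G'$ have correlation $\rho_v$, and $G'$ is replaced by $0$ if $v$ is irrelevant.

The second moment estimates follow from independence and from (6) for the children, because $\operatorname{Cov}(G,\chi(G'))=0$. In layer $1$ they are exact. Thus $N_v,N_v^*\ge c$, and the Marcinkiewicz–Zygmund inequality bounds the moments.

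Now $(g_v,g_v^*)$ is a sum of at most $BK$ independent centered vectors with $j$-th moments $O(\eta^j)$. Following Lindeberg, replace them one at a time by Gaussian vectors of the same covariance. By Taylor's theorem, each replacement costs $O(\eta^3)$. The resulting Gaussian expectation is Lipschitz in the correlation, with derivative $\mathbb E\partial_1\partial_2\Psi$. This proves (6). The estimate for $\mathcal L$ follows from $1-\mathcal L=\mathbb Eg_og_o^*$.

**Backward pass.** Let $Q$ stand for any bound $C(1+|\cdot|)^C$ in the arguments of a function. We construct, downwards from $o$, functions $\Gamma_v:\mathbb R^2\to\mathbb R$ with three properties.

1. For the derivative $\partial$ in any parameter below $v$, we have $-\partial\mathcal L=K^{\ell(v)-L}\,\mathbb E[\Gamma_v(g_v,g_v^*)\,\partial g_v]$.
2. The function $\Gamma_v$ and its derivatives up to order two are bounded by $\Pi_vQ$.
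3. $S_v:=\mathbb E\,\partial_2\Gamma_v(g_v,g_v^*)=A_v\sqrt{V_v}+O(\eta\Pi_v)$.

At the root, take $\Gamma_o(z,z^*)=z^*$. Given $\Gamma_v$, set $\tilde\Gamma(z,z^*)=\Gamma_v(z,z^*)-z\,\mathbb E[\Gamma_vg_v]$, where omitted arguments are $(g_v,g_v^*)$. Since $\partial g_v=(\partial Z_v-g_v\mathbb E[g_v\partial Z_v])/N_v$, we have
$$
\mathbb E[\Gamma_v\,\partial g_v]=\mathbb E[\tilde\Gamma\,\partial Z_v]/N_v,\qquad \mathbb E[\tilde\Gamma g_v]=0.
$$
For a child $u$, the vector $Y_u=(g_v,g_v^*)-\eta(H_u/N_v,H_u^*/N_v^*)$ is independent of the inputs in the subtree of $u$. Define
$$
\Lambda_u(h,h^*)=\frac1{\eta N_v}\,\mathbb E\Big[\tilde\Gamma\big(Y_u+\eta(h/N_v,h^*/N_v^*)\big)-\tilde\Gamma(Y_u)\Big].
$$
Every centered, square integrable function $X$ of those inputs then satisfies
$$
\mathbb E[\tilde\Gamma X]/N_v=\eta\,\mathbb E[\Lambda_u(H_u,H_u^*)X]. \tag{7}
$$
Put $\alpha=\mathbb E\partial_1\tilde\Gamma$. By property 2, the Hessian of $\Lambda_u$ is bounded by $\eta\Pi_vQ$, and
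$$
\nabla\Lambda_u=\big(\alpha/N_v^2,\ S_v/(N_vN_v^*)\big)+O(\eta\Pi_vQ).
$$
Use $\Lambda_u(0)=0$, take $X=\eta H_u$ in (7), and sum over $u$. This gives $0=\mathbb E[\tilde\Gamma g_v]=\alpha+S_v\rho_v+O(\eta\Pi_v)$. Since $|A_v|\le C\Pi_v$, property 3 yields
$$
\nabla\Lambda_u=A_v(-\lambda_v,1)+O(\eta\Pi_vQ). \tag{8}
$$
For a parameter in $\theta_u$ or below $u$, we have $\partial Z_v=\eta\,\partial H_u$, and $\partial H_u$ is centered. Hence (7) gives
$$
-\partial\mathcal L=K^{\ell(u)-L}\,\mathbb E[\Lambda_u(H_u,H_u^*)\,\partial H_u]. \tag{9}
$$

First consider $\theta_u$ itself. By (6),
$$
\mathbb E[H_u^*\nabla_{\theta_u}H_u]=b_uk(\rho_u)+O(\eta b_u),\qquad \mathbb E[H_u\nabla_{\theta_u}H_u]=M\theta_u+O(\eta|\theta_u|).
$$
For inputs only the first coordinate is needed, and it is exact. Integrating (8) gives $\Lambda_u=A_v(h^*-\lambda_vh)+O(\eta\Pi_v(|h|+|h^*|)Q)$. Inserting this into (9) proves (5).

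For parameters below a hidden neuron $u$, write $H_u=h_u(g_u)$ and $H_u^*=h_u^*(g_u^*)$, and set
$$
\Gamma_u(z,z^*)=s_u\psi_u'(z)\big[\Lambda_u(h_u(z),h_u^*(z^*))-\mathbb E\Lambda_u(H_u,H_u^*)\big].
$$
Property 1 is (9). Property 2 holds because the derivatives of $\psi_u$ are $O(|\theta_u|)$. Finally, $\partial_2\Gamma_u=\psi_u'(z)\,\psi_u^{*\prime}(z^*)\,\partial_2\Lambda_u$. Since $\chi'$ is odd, (6) and (8) give $S_u=A_vb_uD_u+O(\eta\Pi_u)$, which is property 3. $\square$

### A.2 Proofs: Fixed Mask

Call a state *$a$-ordered* if $\rho_v\ge a$ for all active neurons, $p_u\ge a$ for all active hidden neurons, and $q_u\ge a$ for all paired neurons.

Let $n_u=\max(-q_u,0)$ for paired neurons and $n_u=0$ otherwise. Suppose that $u$ is active and hidden, that $p_u,\rho_u,\lambda_v\ge0$, and that $A_v>0$. Checking the three types with (3) gives
$$
D_u\ge(1-\gamma)p_u-n_u\rho_u,\qquad \langle\theta_u,k(\rho_u)\rangle\ge\tfrac12p_u\rho_u\ \text{ if }n_u=0. \tag{10}
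$$
The two coordinates of $F_u$ satisfy
$$
F_u^{p}\ge A_v\big(\tfrac14b_u\rho_u-\lambda_vp_u\big),\qquad F_u^{q}=A_v\big(b_ue(\rho_u)-\nu\lambda_vq_u\big)\ \text{ if $u$ is paired}. \tag{11}
$$

**Lemma A.2.** *Let the mask be admissible. Start $\dot\theta=F$ in $\Omega(R_0)$, with $\rho_v=0$ for all active neurons and $p_u\ge1/R_0$ for all active hidden neurons. There are $T_*,a,R>0$, depending on $R_0$, such that the state is $a$-ordered at time $T_*$. On $[0,T_*]$ it stays in $\Omega(R)$, and these $p_u$ stay at least $a$.*

*Proof.* For an active neuron $v$, let the *flow of $v$* be the flow (4) on the weights below $v$, with $v$ treated as the root. Thus $A_v=V_v^{-1/2}\in[c,C]$. We denote its time by $\tau$.

On each edge from a node $u'$ to its parent $v'$, we have $|\dot\theta_{u'}|\le C|A_{v'}|(1+|\theta_{u'}|)$. If $u'$ is hidden, also $|A_{u'}|\le C|A_{v'}||\theta_{u'}|$. Applying Grönwall's inequality from the top down shows that the flow exists for all $\tau\in\mathbb R$, with weights bounded by $C_T$ for $|\tau|\le T$.

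The flow is a gradient ascent on $\rho_v$, so
$$
\dot\rho_v\ge K^{-1}\sum|\dot\theta_u|^2\ge0. \tag{12}
$$
Bounded velocities on $[0,1]$, the Lipschitz property of $\rho_v$, and $\rho_v\le1$ give $0\le\rho_v(\tau)\le C\tau$ for all $\tau\ge0$.

We prove three claims by induction on $l=\ell(v)$.

- (i) On $[0,T]$, all active hidden neurons below $v$ have $p\ge c_T$.
- (ii) $\rho_v(\tau)\ge\mu_l(\tau)>0$ for $\tau>0$, where the function $\mu_l$ is independent of $K$, $v$ and the mask.
- (iii) There is $T_l$ such that, for every $T\ge T_l$, the tree with root $v$ is $c_T$-ordered on $[T_l,T]$.

For $l=1$, direct computation gives $\dot\rho_v=(1-\rho_v^2)/V_v$, which proves the claims.

Let $l\ge2$, and let $u$ be an active child of $v$. By (4), the weights below $u$ move with $A_vb_uD_u$ times their velocity in the flow of $u$. By uniqueness of solutions, their state is that of the flow of $u$ at the time $\tau_u$ defined by
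$$
\dot\tau_u=A_vb_uD_u,\qquad\tau_u(0)=0.
$$
This clock can run backwards while $n_u>0$. We show that it stays positive and eventually runs forwards at a definite speed. Note that $n_u$ is nonincreasing, because $\lambda_v\ge0$ and $e\ge0$.

**Step 1: the clock stays positive.** As long as $\tau_u\ge0$ and $p_u\ge0$, (11) gives
$$
\dot p_u\ge c_1\rho_u-C_1p_u \tag{13}
$$
with constants independent of time. On the corresponding part of $[0,T]$, we thus have $p_u\ge p_T:=e^{-C_1T}/R_0$.

By (10) and $\rho_u\le C\tau_u$, we have $\dot\tau_u\ge cp_T$ whenever $0\le\tau_u\le c'p_T$. Therefore
$$
p_T\min(c\tau,c')\le\tau_u(\tau)\le C_T\qquad(0\le\tau\le T).
$$
Together with the induction hypothesis, this proves (i). It also gives $\rho_u$ a uniform positive lower bound on each compact subset of $(0,\infty)$.

**Step 2: the parent gains correlation.** Fix $\tau\in(0,1]$, and let $\mu>0$ be this lower bound on $[\tau/2,\tau]$. Suppose that $\rho_v(\tau)\le c''\mu$ for a sufficiently small $c''$. Since $\rho_v$ is nondecreasing, (11) gives $\dot p_u\ge c\mu$ on $[\tau/2,\tau]$ for every active child. There are at least $K/2$ of them, so (12) gives $\rho_v(\tau)\ge c\tau\mu^2$.

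In either case $\rho_v(\tau)\ge\min(c''\mu,c\tau\mu^2)$. Monotonicity extends the bound to $\tau>1$, which proves (ii).

**Step 3: the even coefficient becomes positive.** For $\tau\ge1$ we now have $\lambda_v\ge c$. By (11), $n_u\le Ce^{-c\tau}$. Choose a constant $T'\ge1$ after which $n_u\le(1-\gamma)c_1/(4C_1)$. By Step 1, there is a constant $a>0$ such that at time $T'$,
$$
p_u\ge a,\qquad \rho_u\ge a':=2C_1a/c_1.
$$
These two inequalities persist. If $p_u=a$, then $\dot p_u\ge C_1a>0$ by (13). If $\rho_u=a'$, then $D_u\ge(1-\gamma)a/2$ by (10). The clock then increases near that time, so $\rho_u$ cannot decrease.

For paired $u$, it follows that $\dot q_u\ge c\,e(a')-C\max(q_u,0)$. After a further bounded time, $q_u\ge c$ holds forever. From then on $n_u=0$ for every type, and $\dot\tau_u\ge c$ by (10). After another bounded time, $\tau_u\ge T_{l-1}$. Since also $\tau_u\le C_T$ on $[0,T]$, the induction hypothesis gives (iii).

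The lemma is the case $v=o$. $\square$

We next return to the true flow and control it for infinite time. For a child $u$ of an active neuron, define $\zeta_u\in U_u$ by
$$
\zeta_u=b_u\big(r_u,e(r_u)/\nu\big)\ \text{ if paired},\qquad \zeta_u=b_u\frac{r_u\pm e(r_u)}{1+\nu}(1,\pm1)\ \text{ if aligned or reflected}.
$$
Put $\zeta_u=(b_u,0)$ for active inputs and $\zeta_u=0$ for inactive children. With the convention $r_u=1$ in these last two cases,
$$
P_uM\zeta_u=b_uP_uk(r_u),\qquad K^{-1}\sum\zeta_u^\top M\zeta_u=r_v^2. \tag{14}
$$
Let $\bar\lambda_v=(\sum|\zeta_u|^2/\sum|\theta_u|^2)^{1/2}$, which is constant in time, and let $\bar\theta_u=\zeta_u/\bar\lambda_v$. Admissibility and (3) give $r_v\ge c$. Hence $\bar\lambda_v\in[c,C]$, and $|\bar\theta_u|\ge c$ for active $u$.

**Lemma A.3.** *Let the mask be admissible, and start (1) in an $a_0$-ordered state of $\Omega(R_0)$.*

*(a) There are $a,R>0$, depending on $a_0,R_0$, such that for large $K$ the state remains $a$-ordered and in $\Omega(R)$ forever.*

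*(b) For every $\varepsilon>0$ there is $T$ such that, for large $K$ and $t\ge T$, all active neurons $v$ and all their children $u$ satisfy $|\rho_v-r_v|\le\varepsilon$ and $|\theta_u-\bar\theta_u|\le\varepsilon$.*

*Proof.* (a) We construct a region on whose boundary the flow points inwards. The conserved norms already give $V_v\in[c,C]$ and $|\lambda_v|\le C$.

Require $\rho_v\ge\alpha_1:=\min(a_0,1/2)$ for active neurons in layer $1$. Suppose the requirements so far imply $\rho_u\ge\alpha_l$ for active neurons in a layer $l<L$. Choose $a_l\in(0,a_0]$ so small that the two brackets in (11) are at least $a_l$ when $p_u=a_l$ and $q_u=a_l$, respectively. Require $p_u\ge a_l$ for these neurons, and $q_u\ge a_l$ for the paired ones. By (10) and admissibility, this implies $\rho_v\ge\alpha_{l+1}:=ca_l\alpha_l$ in the next layer.

Under all these requirements, (10) gives $\lambda_v\ge c$ and $A_v\ge c$ for every active neuron. For its children,
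$$
\langle\theta_u,F_u\rangle\le A_v\big(C|\theta_u|-c|\theta_u|^2\big).
$$
Choose $R\ge R_0+1$ so that the bracket is at most $-1$ when $|\theta_u|=R$. Require $|\theta_u|\le R$ for all nodes. None of the earlier constants depends on $R$.

The initial state lies in this region, and Lemma A.1 applies throughout it. For large $K$, the error (5) is smaller than the margins just fixed. Hence the bounds on children of active neurons cannot be violated first. Neither can the bound in layer $1$, because there
$$
\dot\rho_v=A_vV_v^{-1/2}(1-\rho_v^2)+O(K^{-1/2})>0\quad\text{when }\rho_v=\alpha_1.
$$

It remains to consider the weights below an irrelevant child $u$ of an active neuron. Since $b_u=0$, (4) and (5) give $\frac{d}{dt}|\theta_u|^2\le-c|\theta_u|^2$. Below $u$, the field $F$ vanishes and the factor $\Pi$ in (5) contains $|\theta_u|$. These weights therefore move by at most $CK^{-1/2}\int|\theta_u|\,dt\le CK^{-1/2}<1$ in total. So the region is never left.

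(b) We proceed upwards. Suppose that from some bounded time on, $|\rho_u-r_u|\le\delta$ for all active children of $v$, where $K^{-1/2}\le\delta\le1$. For inputs this is trivial.

On the incoming weights of $v$, use the inner product $\langle x,y\rangle_M=K^{-1}\sum x_u^\top My_u$. Put $\tilde\rho=\langle\theta,\zeta\rangle_M/\sqrt{V_v}$ and $\tilde\lambda=\tilde\rho/\sqrt{V_v}$. Both are nonnegative because the state is ordered. By (5) and (14),
$$
\tilde\rho=\rho_v+O(\delta),\qquad \dot\theta_u=A_vP_uM(\zeta_u-\tilde\lambda\theta_u)+O(\delta),\qquad \|\zeta-\tilde\lambda\theta\|_M^2=r_v^2-\tilde\rho^2.
$$
Here $A_v\in[c,C]$ by (a). For $x\in U_u$ we have $\langle x,P_uMx\rangle\ge\nu|x|^2$, and hence $|P_uMx|\ge\nu|x|$. It follows that
$$
\frac{d\tilde\rho}{dt}=V_v^{-1/2}\langle\zeta-\tilde\lambda\theta,\dot\theta\rangle_M\ge c(r_v^2-\tilde\rho^2)-C\delta\ge c'(r_v-\tilde\rho)-C\delta.
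$$
After a further time $C\log(2/\delta)$, we therefore have $0\le r_v-\tilde\rho\le C\delta$ and $\|\zeta-\tilde\lambda\theta\|_M\le C\sqrt\delta$ forever. Comparing Euclidean norms gives $\tilde\lambda=\bar\lambda_v+O(\sqrt\delta)$. Thus every child satisfies
$$
\dot\theta_u=-A_v\bar\lambda_vP_uM(\theta_u-\bar\theta_u)+O(\sqrt\delta).
$$
After another time $C\log(2/\delta)$, this gives $|\theta_u-\bar\theta_u|\le C\sqrt\delta$. There are only $L$ layers, so a sufficiently small initial $\delta$ proves (b). $\square$

**Statement** (Restated Theorem 2.1). *Under (A1)–(A3), for large $K$ and every admissible mask, aligned and reflected neurons keep their outgoing signs. The correlation never exceeds $r_o+\varepsilon$ and is at least $r_o-\varepsilon$ after time $T$.*

*Proof.* At each active neuron in layer $1$, replace $p_u(0)$ by $p_u(0)-b_uK^{-1}\sum_{u'}b_{u'}p_{u'}(0)$. By (A3), this changes each weight by $O(K^{-1/4})$. It makes $\rho_v=0$ for these neurons, and hence for all active neurons, since $k(0)=0$.

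Let $\vartheta$ solve $\dot\vartheta=F(\vartheta)$ from the modified state. Lemma A.2 applies to it. By Lemma A.1, the Lipschitz property of $F$ and Grönwall's inequality, the true flow satisfies
$$
\max_u|\theta_u(t)-\vartheta_u(t)|\le CK^{-1/4}\qquad(0\le t\le T_*).
$$
Indeed, this estimate holds until the distance reaches $1$, which it then never does for large $K$.

Consequently, $p_u>0$ on $[0,T_*]$ for all active hidden neurons, and $\theta(T_*)$ is $a/2$-ordered. Lemma A.3(a) keeps $p_u>0$ afterwards. A single outgoing weight is a fixed multiple of $p_u$, which proves part (a).

Lemmas A.1 and A.3(b) give $|1-\mathcal L(t)-r_o|\le\varepsilon$ after a bounded time. The loss is nonincreasing, so the upper bound on the correlation also holds earlier. $\square$

### A.3 Proofs: Overparameterized Tree

Call an admissible mask *complete* if all relevant nodes are active and none is reflected. Then every $r_v$ equals $1$, and $\zeta_u=b_u(1,1)$ for hidden children of relevant neurons. Hence $\bar\theta$ computes the teacher exactly, whatever the weights inside irrelevant subtrees are.

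**Lemma A.4.** *In the setting of Lemma A.3, let the mask be complete. For large $K$, we have $\mathcal L(t)\le Ce^{-ct}$, and $\theta_u(t)\to\bar\theta_u$ for all children of relevant neurons.*

*Proof.* Put $\Delta_u=\theta_u-\bar\theta_u$ for these children and $\Delta_u=0$ elsewhere. Let $\delta$ be a small constant, chosen below. By Lemma A.3, after a bounded time we always have $\max_u|\Delta_u|\le\delta$ and $\theta\in\Omega(R)$, where $R$ does not depend on $\delta$.

Set $d_u=0$ for inputs and irrelevant neurons. For relevant neurons set
$$
d_v^2=K^{-1}\sum\big(|\Delta_u|^2+d_u^2\big).
$$
Then $d_v\le C\delta$. Also, $d_o^2$ is the sum of $K^{\ell(u)-L}|\Delta_u|^2$ over all nodes $u\ne o$. By (1),
$$
\tfrac12\tfrac{d}{dt}d_o^2=-\langle\nabla\mathcal L(\theta),\Delta\rangle. \tag{15}
$$
Fix a time and consider the segment $\theta-(1-s)\Delta$ for $s\in[0,1]$. It lies in $\Omega(2R)$ if $\delta$ is small. In this proof, $\partial$ denotes the derivative in $s$.

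**Upper bounds.** We claim that along the segment,
$$
\|\partial g_v\|_4\le Cd_v,\qquad\|\partial^2g_v\|_2\le C\delta d_v. \tag{16}
$$
Up to centering and the sign $s_u$, the derivatives $\partial H_u$ and $\partial^2H_u$ are
$$
\langle\Delta_u,(g_u,\chi(g_u))\rangle+\psi_u'(g_u)\,\partial g_u
$$
and
$$
2\langle\Delta_u,(1,\chi'(g_u))\rangle\,\partial g_u+\psi_u''(g_u)(\partial g_u)^2+\psi_u'(g_u)\,\partial^2g_u.
$$
By induction, $\|\partial H_u\|_4\le C(|\Delta_u|+d_u)$ and $\|\partial^2H_u\|_2\le C\delta d_u$. Independent centered variables satisfy $\|\sum X_j\|_4^2\le\sqrt3\sum\|X_j\|_4^2$. Therefore $Z_v$ obeys the bounds in (16). It follows that $|\partial N_v|\le Cd_v$ and $|\partial^2N_v|\le C\delta d_v$. The quotient rule gives (16).

**Lower bound.** We claim that at $s=0$,
$$
\|\partial g_v\|_2\ge cd_v. \tag{17}
$$
Again we use upward induction. With $\omega=\partial N_v/N_v$ and $f_u(z)=\langle\Delta_u-\omega\bar\theta_u,(z,\chi(z))\rangle$, independence gives
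$$
N_v^2\,\|\partial g_v\|_2^2=K^{-1}\sum\operatorname{Var}\big(f_u(g_u)+\psi_u'(g_u)\,\partial g_u\big). \tag{18}
$$
We have $\operatorname{Var}f_u(g_u)\ge\frac\nu2|\Delta_u-\omega\bar\theta_u|^2$, by (6) for neurons and directly for inputs. The term with $\partial g_u$ vanishes unless $u$ is a relevant neuron. For such $u$ we need two estimates.

First, write $g_u=\sum_jX_j$ with $X_j=H_j/(\sqrt KN_u)$ for $j\in\mathrm{ch}(u)$. The pairs $(X_j,\partial X_j)$ are independent and centered. Let $\Psi$ have polynomially bounded derivatives up to order two. Taylor expansion around $g_u-X_j$ gives
$$
\mathbb E[\Psi(g_u)\,\partial X_j]=\mathbb E\Psi'(g_u)\,\mathbb E[X_j\partial X_j]+O(K^{-1}\|\partial X_j\|_2).
$$
Normalization forces $\sum_j\mathbb E[X_j\partial X_j]=\mathbb E[g_u\partial g_u]=0$. Summing over $j$ and using Cauchy–Schwarz, we get
$$
\mathbb E[\Psi(g_u)\,\partial g_u]=O(K^{-1/2}\|\partial g_u\|_2).
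$$
Apply this to $\psi_u'$, $z\psi_u'$ and $\chi\psi_u'$. The mean of $\psi_u'(g_u)\partial g_u$ is then $O(K^{-1/2}d_u)$. Its covariance with $f_u(g_u)$ is $O(K^{-1/2}d_u|\Delta_u-\omega\bar\theta_u|)$.

Second, at $s=0$ we have $\psi_u'=2b_u\phi'/\bar\lambda_v$. The analytic function $\phi'$ is not identically zero, so $\mathbb P(|\phi'(G)|<2h)\to0$ as $h\downarrow0$. Applying (6) to a smooth cutoff gives
$$
\mathbb P(|\phi'(g_u)|<h)\le\mathbb P(|\phi'(G)|<2h)+O_h(K^{-1/2}).
$$
By (16) and the induction hypothesis, $\|\partial g_u\|_4\le C\|\partial g_u\|_2$. Choose a small constant $h$ and then $K$ large. By Cauchy–Schwarz, the event $|\phi'(g_u)|<h$ carries at most half of $\mathbb E(\partial g_u)^2$. Hence $\|\psi_u'(g_u)\partial g_u\|_2\ge cd_u$.

Together, these estimates bound each variance in (18) below by $c(|\Delta_u-\omega\bar\theta_u|^2+d_u^2)$.

Now view $\theta,\bar\theta,\Delta$ as vectors of incoming weights of $v$. Since $|\theta|=|\bar\theta|$, we have $\langle\Delta,\bar\theta\rangle=-|\Delta|^2/2$. For small $\delta$, this implies
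$$
|\Delta-\omega\bar\theta|^2\ge|\Delta|^2\Big(1-\frac{|\Delta|^2}{4|\bar\theta|^2}\Big)\ge\tfrac12|\Delta|^2.
$$
This proves (17).

**Contraction.** Let $y_s$ be the output along the segment, so that $y_0=g_o^*$. By (16), both $y_1-y_0$ and $\partial y_s|_{s=1}$ are within $C\delta d_o$ of $\partial y_s|_{s=0}$ in $L^2$. If $\delta$ is a sufficiently small constant, (17) gives
$$
\langle\nabla\mathcal L(\theta),\Delta\rangle=\mathbb E\big[(y_1-y_0)\,\partial y_s|_{s=1}\big]\ge cd_o^2.
$$
By (15), $d_o$ decays exponentially. By (16), $\mathcal L\le Cd_o^2$. The bound $\mathcal L\le2$ covers the bounded initial period. $\square$

**Statement** (Restated Theorem 2.2). *Under (A1)–(A3) and for large $K$, the unpruned student converges to the teacher exponentially fast, with $w_u^{\sigma_u}\to\sigma_vc_vw_u^*$ and $w_u^{-\sigma_u}\to0$ at every relevant neuron $v$.*

*Proof.* The full mask is complete. By the proof of Theorem 2.1, the state is ordered at time $T_*$, so Lemma A.4 applies. The limits follow from $\bar\theta_u=b_u(1,1)/\bar\lambda_v$ and the identities $s_u\sigma_vw_u^{\pm\sigma_u}=(q_u\pm p_u)/\sqrt2$. For inputs, use $\bar\theta_u=(b_u,0)/\bar\lambda_v$. $\square$

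The same proof shows that every complete mask is a winning ticket.

### A.4 Proofs: LRR, IMP and Winning Tickets

**The random event.** For a relevant neuron $v$ above layer $1$ and a fixed $\sigma\in\{+,-\}$, count the relevant children with $\sigma w_u^*w_u^+(0)<0$ and $\sigma w_u^*w_u^-(0)<0$. This count is binomial with parameters $K$ and $1/4$.

Let $\mathcal E$ be the event that all these counts are within $K^{3/4}$ of $K/4$ and that (A3) holds. By Hoeffding's inequality, each of these at most $2LK^{L-1}$ conditions fails with probability at most $2e^{-\sqrt K/(2B^4)}$. Hence $\mathbb P(\mathcal E)\ge1-e^{-c\sqrt K}$ for large $K$.

We work on $\mathcal E$. It covers both orientations, and all previous results are deterministic. Masks may therefore depend on the initialization in any way.

**Lemma A.5.** *On $\mathcal E$ and for large $K$, every admissible mask satisfies the following, with constants that depend only on $B,\beta,\phi$.*

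*(a) If it has budget $\beta<5/4$, then $r_o\le1-c$ and $r_o\le C(1+\nu)^{-L/2}$.*

*(b) If it has no paired neuron, then $r_o\le C(1+\nu)^{-L}$. If in addition all relevant nodes are active, then $r_o\ge c(1+\nu)^{-L}$. These constants do not involve $\beta$.*

*Proof.* Let $v$ be an active neuron in layer $2$. Let $n$ be the number of its relevant children that are disconnected or reflected. A doubly wrong child avoids this only by keeping two weights, and any other child needs at least one.

In case (a), this gives $\beta K\ge\frac54K-K^{3/4}-2n$. In case (b), it gives $n\ge K/4-K^{3/4}$. In both cases $n\ge cK$. Since $\pi_u\ge1/(B^4K)$, and a reflected neuron has $\kappa_u(1)=(1-\nu)/(1+\nu)<1$, we obtain $r_v\le1-c$.

(a) Let $x_l$ be the largest $r_v^2$ in layer $l$. By Cauchy–Schwarz, the paired function $\kappa$ is the largest of the three. With (3), this gives
$$
x_{l+1}\le x_l\,\frac{1+\nu x_l}{1+\nu}. \tag{19}
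$$
As $x_2\le1-c$, the sequence decreases geometrically. Hence $\sum_lx_l\le C$ independently of $L$, and
$$
x_L\le(1+\nu)^{2-L}\prod_{l=2}^{L-1}(1+\nu x_l)\le C(1+\nu)^{-L}.
$$

(b) Without pairs, (3) gives
$$
\frac{r(1-\nu r)}{1+\nu}\le\kappa_u(r)\le\frac{r(1+\nu r)}{1+\nu}.
$$
Thus (19) now holds with $x_l$ defined as the largest $r_v$ in layer $l$, and the upper bound follows as before.

If all relevant nodes are active, the weights $\pi_u$ in (2) sum to $1$. The smallest value $z_l$ of $r_v$ in layer $l$ then satisfies $z_{l+1}\ge z_l(1-\nu x_l)/(1+\nu)$, with $z_1=1$. Since $\nu<1/2$ and $\sum_lx_l\le C$, we have $\prod_l(1-\nu x_l)\ge c$. $\square$

**Statement** (Restated Theorem 2.3). *On $\mathcal E$, for large $K$ and $T$, LRR recovers the teacher. IMP with $k_J\le\beta K$ and $\beta<5/4$ has correlation $O((1+\nu)^{-L/2})$. For a single pruning step to $K$ weights per neuron, its limiting correlation is $\Theta((1+\nu)^{-L})$.*

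*Proof.* **LRR.** Keep the coordinates of the unpruned initialization. Lemmas A.3 and A.4 use the types of neurons only through the subspaces $U_u$, so they apply in these coordinates.

After the first round, $\theta$ is as close to $\bar\theta$ as we wish. At each relevant neuron, $\bar\theta$ has exactly $K$ nonzero incoming weights, each of magnitude at least $c$. They are the weights $w_u^{\sigma_u}$ of its relevant children, or the weights $w_u$ in layer $1$. Since $k_1\ge K$, pruning keeps them all.

The pruned mask is therefore complete, and pruning does not increase the distance to $\bar\theta$. Every neuron keeps at least the $K$ largest of at most $2BK$ weights, so it retains at least a fraction $1/(2B)$ of its squared norm. By (10), the pruned state is ordered and lies in some $\Omega(R')$, with constants independent of $K$.

Lemma A.3 thus applies again. We repeat this argument $J$ times and then apply Lemma A.4. The loss converges to $0$.

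If $k_J=K$, exactly the $K$ weights identified above survive at each relevant neuron. The final sign of $w_u^{\sigma_u}$ is $\sigma_vs_u$. Since $\sigma_u$ maximizes $\sigma_vw_u^*w_u^\pm(0)$, this differs from the initial sign exactly when $u$ is doubly wrong. The event $\mathcal E$ gives the count.

**IMP.** We show by induction that all masks of IMP are admissible. This holds for the full mask. Suppose a round starts with an admissible mask. By Lemma A.3(b), there is a constant $c_*>0$ with the following property at the end of the round. Every active node other than $o$ has an outgoing weight of magnitude at least $c_*$, and all weights that leave irrelevant children of active neurons are smaller than $c_*$.

An active neuron in layer $1$ therefore keeps its $K$ relevant inputs. At an active neuron above layer $1$, there are two cases. If no weight of magnitude at least $c_*$ is pruned, no active child is lost. Otherwise, all $k_j\ge K$ surviving weights have magnitude at least $c_*$, so they belong to at least $K/2$ relevant children. Every connected neuron keeps at least $K$ weights. The new mask is thus admissible.

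Each round restarts from the initialization, so Theorem 2.1 applies to the final run. Take $\varepsilon$ to be a sufficiently small multiple of $(1+\nu)^{-L}$. Lemma A.5(a) gives part (b).

For $J=1$ and $k_1=K$, the mask is the one found by LRR. It has no pairs, and all relevant nodes are active. Theorem 2.1 and Lemma A.5(b) give part (c). The limit exists because the loss is monotone. $\square$

**Statement** (Restated Theorem 2.4). *On $\mathcal E$ and for large $K$, winning tickets of budget $\beta$ exist for $\beta>5/4$ and do not exist for $\beta<5/4$. On admissible masks with at most one weight per edge, the correlation stays $O((1+\nu)^{-L})$ for all $B$-Lipschitz multipliers $m$ with values in $[1/B,B]$.*

*Proof.* **Existence of tickets.** Let $\beta>5/4$, and build a mask from the top down. Remove all irrelevant children and keep all relevant inputs. For a relevant hidden neuron $u$, keep one twin with $\sigma_vw_u^*w(0)>0$ if there is one, and keep both twins otherwise. This determines $\sigma_u$. The mask is complete and uses between $K$ and $\frac54K+K^{3/4}\le\beta K$ weights per connected neuron. By Appendix A.3, it is a winning ticket.

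**Nonexistence.** Let a mask have budget $\beta<5/4$. If it connects all relevant inputs, it is admissible. Theorem 2.1 and Lemma A.5(a) then bound its loss away from $0$.

Otherwise the student ignores some relevant input $x_i$. The derivative $\partial g_o^*/\partial x_i$ is a nonzero constant times a product of factors $\phi'(g_u^*)$. Each factor is analytic and not identically zero, so the product is not identically zero. Since the inputs have full support, the loss is always at least $\frac12\mathbb E\operatorname{Var}(g_o^*\mid x_j,\,j\ne i)>0$.

**Multipliers.** With at most one weight per edge, the multiplier scales both $F_u$ and the error in (5) by a Lipschitz function $m_u(\theta_u)\in[1/B,B]$. Lemmas A.2 and A.3(a) remain valid, with the following changes to their proofs.

- Scale invariance now conserves $\sum_w\int_0^wx/m(x)\,dx$, where the sum runs over the incoming weights of a neuron. Each term lies between $w^2/(2B)$ and $Bw^2/2$. Squared norms therefore stay within a factor $B^2$ of their initial values, which is all that these two proofs need.
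- Each multiplier depends only on its own weight. The flow of a subtree is therefore still autonomous, and the clock equation is unchanged.
- The right sides in (11) and the expression $\langle\theta_u,F_u\rangle$ are multiplied by $m_u$, which only changes constants. Inequality (12) holds with an additional factor $1/B$. The two formulas for $\dot\rho_v$ in layer $1$ become lower bounds, with an additional factor $1/B$ on the main term.

The modified field is still Lipschitz on $\Omega(R)$. As in the proof of Theorem 2.1, the true flow is therefore ordered and in some $\Omega(R)$ after a bounded time.

In an ordered state, Cauchy–Schwarz gives $\rho_v^2\le\sum\pi_u\kappa_u(\rho_u)^2$ above layer $1$, where the sum runs over active children. This is the computation (14) with $\rho_u$ in place of $r_u$. Each $\kappa_u$ is nonnegative and increasing on $[0,1]$ by (3), so induction gives $\rho_o\le r_o$.

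By Lemma A.1 and monotonicity of the loss, $1-\mathcal L(t)\le r_o+O(K^{-1/2})$ for all $t\ge0$. Lemma A.5(b) completes the proof for large $K$. $\square$
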